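# Fractional Immunization Is NP-complete: A Proof by Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakash, Adamic, Iwashyna, Tong and Faloutsos showed that MIN-CONN, the problem of distributing antidotes so as to bring the largest eigenvalue of a network down to a given threshold, is NP-complete. We give a simpler proof. We keep the known vertex-cover construction and verify it by squaring the immunized matrix once, with no Perron–Frobenius theory, interlacing or block decomposition. We also prove membership in NP in a few lines, for rational data and a weakening function that can be evaluated in polynomial time. A separate argument shows that, when self-loops are allowed, the problem is NP-hard for *every* fixed non-constant, non-increasing weakening function with non-negative rational values, including $0.5^x$.

## 1 Introduction

How much spectral theory does it take to see that placing antidotes optimally is hard? In the model of Prakash et al. [13], giving $x$ antidotes to a node multiplies the weights of its incoming edges by $f(x)$. The goal is to make the largest eigenvalue small within a fixed budget. Their main theorem (Theorem 1 of [13]) says that the decision version is NP-complete, which is why they turn to heuristics.

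Their proof reduces from INDEPENDENT-SET. It writes the immunized matrix in block form twice, extracts a connected subgraph, and applies the Perron–Frobenius theorem to it. It then carries the resulting bound back through two nested submatrices.

In this paper we replace all of these steps by one observation. If the treated nodes cover every edge, the square of the immunized matrix is zero. If they do not, the square has positive trace. We also supply the exact eigenvalue test behind membership in NP, which [13] asserts without proof.

We discuss earlier work in § 2 and state the theorem in § 3. § 4 outlines the proof and § 5 gives its two lemmas. § 6 compares it with other proofs and treats other weakening functions, and § 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

Briefly, the reduction we use is known, and the simplification lies in how it is verified. The relevant work falls into three groups.

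**Hardness of immunization** Our instance is that of [13], with the independent set replaced by its complement. The shortest earlier argument we know is by Ahmad et al. [1], for the related problem of *deleting* nodes. They reduce from VERTEX-COVER and invoke a consequence of Perron–Frobenius: removing an edge from a connected graph strictly lowers its largest eigenvalue. They use traces of even powers as well, but to design an algorithm. They report that Chen et al. [2] prove hardness of node deletion without Perron–Frobenius. We rely on their description of that proof.

**Optimal vaccination** The closest precedent for our calculation is Proposition 2.5 of Delmas, Dronnier and Zitt [4]. To find the cheapest way to stop transmission on a cycle of $N$ nodes, they use a square-zero matrix and the coefficient of $x^{N-2}$ in the characteristic polynomial. Our Lemma 1 is the same calculation for an arbitrary graph, written with a trace. They also show that uniform vaccination is optimal in constant-degree models with a convex objective (their Proposition 5.4), a principle that reappears in our Theorem 2.

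**Matrix computations** Esparza et al. [6] give a strongly polynomial algorithm for comparing the spectral radius of a non-negative matrix with 1, so the existence of an exact test is known. Our test combines two classical devices from stability theory: Stodola's sign condition and the Kronecker product. Encoding exact cover in the columns of an incidence matrix, as in Theorem 2, was used for submatrix selection by Çivril and Magdon-Ismail [3].

## 3 Problem Formulation and Hardness Result

For a square matrix $B$, let $\lambda_B$ be the largest modulus of an eigenvalue. For non-negative matrices this is the usual 'largest eigenvalue'. The input consists of:

- a directed graph on $N\ge1$ nodes, with non-negative weighted adjacency matrix $A$;
- an integer budget $k\ge0$ and a threshold $t\ge0$;
- a non-negative, non-increasing weakening function $f$ on $\{0,1,2,\dots\}$.

An *allocation* is a vector $\vec m$ of non-negative integers with $\sum_i m_i=k$. Node $i$ is *treated* if $m_i>0$. We write $\phi_i=f(m_i)$ and $F=\operatorname{diag}(\phi_1,\dots,\phi_N)$.

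**PROBLEM 1.** (MIN-CONN, decision version [13]) *Given $(A,k,t,f)$, does some allocation satisfy $\lambda_{AF}\le t$?*

Membership in NP depends on an input convention, which [13] leaves implicit. We use the standard one: all data are rational, and $f(x)$ can be computed for any $x\le k$ in time polynomial in the input length. For example, $f$ may be a table or a list of steps, or it may be $0.5^x$ with $k$ in unary.

**THEOREM 1.** (Prakash et al. [13]) *Problem 1 is NP-complete. It remains so on strongly connected, symmetric, loopless graphs with unit weights.*

*Proof.* See Appendix A.

## 4 Proposed Proof—Overview

**Main Idea** Suppose that one antidote deletes all the incoming edges of a node. A walk of two steps must then enter two adjacent untreated nodes. If there is no such pair, there is no such walk, and $(AF)^2=0$. If there is such a pair, we can walk there and back, and $(AF)^2$ has positive trace.

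**Tools** Every square matrix $B$ is similar over $\mathbb C$ to a triangular matrix. Hence, if $B$ has eigenvalues $\mu_1,\dots,\mu_N$, then $B^2$ has eigenvalues $\mu_i^2$, and the Kronecker product $B\otimes B$ has eigenvalues $\mu_i\mu_j$. This is all the spectral theory that Theorem 1 needs.

We also use two standard facts. VERTEX-COVER, which asks whether at most $k$ nodes can meet every edge of a simple undirected graph, is NP-complete [12]. Rational determinants and solutions of rational linear systems can be computed in polynomial time [5].

## 5 Proposed Proof—Lemmas

### 5.1 Hardness

**LEMMA 1.** *Let $A$ be the adjacency matrix of a simple undirected graph. Let $f(0)=1$, and $f(x)=0$ for $x\ge1$. Then $\lambda_{AF}=0$ if and only if the treated nodes form a vertex cover.*

*Proof.* See Appendix A.

### 5.2 Membership

Eigenvalues can be irrational, so the verifier inspects signs of coefficients instead.

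**LEMMA 2.** *Let $B$ be a real square matrix and $t\ge0$. Then $\lambda_B\le t$ if and only if $p(x)=\det\big((x+t^2)I-B\otimes B\big)$ has no negative coefficient.*

*Proof.* See Appendix A.

## 6 Discussion

### 6.1 Simplicity

**Table 1: Ingredients of the proofs**

| Proof | Problem | Tools for hardness | Membership in NP |
|---|---|---|---|
| Prakash et al. [13] | MIN-CONN | Two block forms, Perron–Frobenius, interlacing | Asserted |
| Ahmad et al. [1] | Node deletion | Strict monotonicity, from Perron–Frobenius | Not treated |
| This paper | MIN-CONN | Square and trace | Proved |

The argument of [1] is about as short as ours, so the gain over it lies in the prerequisites. Its non-trivial direction rests on Perron–Frobenius, whereas ours is a count of edges. Moreover, a node-deletion proof such as [1] or [2] needs a further step to reach MIN-CONN, relating the non-symmetric matrix $AF$ to an induced subgraph. Lemma 1 works with $AF$ directly.

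### 6.2 Generality

Both proofs of Theorem 1 use an antidote that gives complete protection. Neither says anything about $f(x)=0.5^x$, the function used in the experiments of [13]. A different reduction covers it. We have not seen the following result elsewhere, and Theorem 1 does not depend on it.

**THEOREM 2.** *Fix any non-constant, non-increasing $f:\{0,1,\dots\}\to\mathbb Q_{\ge0}$. MIN-CONN with this $f$ is NP-hard on strongly connected graphs with weights in $(0,1]$ and self-loops allowed, even with $k$ in unary.*

*Proof.* See Appendix B.

For $f(x)=0.5^x$, the reduction uses the fixed threshold $t=5/6$.

The only other theorem of [13], the optimality of *GreedyDrop*, is an instance of classical marginal allocation [7, 9, 11]. Appendix B records the short textbook argument.

## 7 Conclusion

The hardness of MIN-CONN can be read off the square of the immunized matrix, and its membership in NP off the signs of one polynomial. Neither needs the theory of non-negative matrices. When self-loops are allowed, hardness also persists for antidotes that give only partial protection.

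# Appendix

## A Proofs from Sections 3 and 5

**LEMMA 1.** *Let $A$ be the adjacency matrix of a simple undirected graph. Let $f(0)=1$, and $f(x)=0$ for $x\ge1$. Then $\lambda_{AF}=0$ if and only if the treated nodes form a vertex cover.*

*Proof.* The entry $\phi_iA_{ij}\phi_j$ of $FAF$ is $1$ if $ij$ is an edge with no treated end, and $0$ otherwise. For $B=AF$ we have $B^2=A(FAF)$ and, since $A_{ij}A_{ji}=A_{ij}$, also $\operatorname{tr}B^2=\sum_{i,j}\phi_iA_{ij}\phi_j$. Therefore

$$\text{cover}\ \Rightarrow\ B^2=0\ \Rightarrow\ \lambda_B=0\ \Rightarrow\ \operatorname{tr}B^2=0\ \Rightarrow\ \text{cover}.$$

The middle two steps hold because the eigenvalues of $B^2$ are the squares of those of $B$. □

**LEMMA 2.** *Let $B$ be a real square matrix and $t\ge0$. Then $\lambda_B\le t$ if and only if $p(x)=\det\big((x+t^2)I-B\otimes B\big)$ has no negative coefficient.*

*Proof.* The polynomial $p$ is real and monic, with roots $\mu_i\mu_j-t^2$.

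If $\lambda_B\le t$, every root has real part at most $0$. So $p$ is a product of factors $x+a$ and $x^2+bx+c$ with $a,b,c\ge0$, and it has no negative coefficient.

If $\lambda_B>t$, take an eigenvalue $\mu$ with $|\mu|>t$. As $B$ is real, $\bar\mu$ is also an eigenvalue, so $p$ has the positive root $\mu\bar\mu-t^2$. A monic real polynomial with a positive root has a negative coefficient. □

**THEOREM 1.** *Problem 1 is NP-complete. It remains so on strongly connected, symmetric, loopless graphs with unit weights.*

*Proof.* For membership, guess $\vec m$ and apply Lemma 2 to $B=AF$. The coefficients of $p$ are found in polynomial time by evaluating the determinant at $x=0,\dots,N^2$ and interpolating.

For hardness, map a VERTEX-COVER instance $(G,k)$ to $(A,k,0,f)$, with $A$ and $f$ as in Lemma 1. An allocation treats at most $k$ nodes. Conversely, any set of at most $k$ nodes can be treated, with spare antidotes placed anywhere. By Lemma 1 the two instances have the same answer.

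Finally, we may assume that $G$ is connected: add two nodes $a,b$, join $a$ to $b$ and to every old node, and raise $k$ by one. The minimum cover grows by exactly one, since one of $a,b$ is needed and $a$ suffices. □

## B Proofs from Section 6

**THEOREM 2.** *Fix any non-constant, non-increasing $f:\{0,1,\dots\}\to\mathbb Q_{\ge0}$. MIN-CONN with this $f$ is NP-hard on strongly connected graphs with weights in $(0,1]$ and self-loops allowed, even with $k$ in unary.*

*Proof.* We start from the following problem, which Gonzalez proved NP-complete [8].

**PROBLEM.** (RESTRICTED EXACT COVER) *Given $3n$ elements and $3n$ triples of elements, with each element in exactly three triples, do some $n$ of the triples cover all the elements?*

*The dose.* For integers $x\ge1$, the ratio $(f(0)-f(x))/x$ is positive somewhere and tends to $0$. Let $\delta>0$ be its maximum, and let $q$ be the least $x$ attaining it. These constants depend only on $f$. For all integers $x\ge0$,

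$$f(x)\ge f(0)-\delta x, \tag{1}$$

with equality at $0$ and $q$, and strict inequality in between.

*The instance.* Let $M$ be the incidence matrix, with a row for each element and a column for each triple. Let $J$ be the all-ones matrix and $\vec e$ the all-ones vector. Set

$$P=\frac{M+J}{3n+3},\qquad A=P^TP,\qquad k=qn,\qquad t=f(0)-\frac{\delta q}{3}=\frac{2f(0)+f(q)}{3}.$$

The nodes are the triples. Both $P$ and $A$ are positive and doubly stochastic, so the graph has the stated form. The construction takes polynomial time.

For any allocation, $AF=P^T(PF)$ has the same eigenvalues as $C=PFP^T$, because $XY$ and $YX$ have the same eigenvalues for square $X,Y$ [10]. The matrix $C$ is symmetric and non-negative, and

$$C\vec e=P\vec\phi,\qquad \vec e^{\,T}C\vec e=\sum_i\phi_i\ \ge\ 3nf(0)-\delta k=3nt, \tag{2}$$

where the inequality is (1) summed over the nodes.

*1. A cover gives a YES instance.* Give $q$ antidotes to each of the $n$ covering triples. Every element lies in exactly one of them, so $M\vec\phi=3t\,\vec e$. Also $J\vec\phi=3nt\,\vec e$. Hence $C\vec e=t\vec e$, and $\lambda_C\le\|C\|_\infty=t$.

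*2. A YES instance gives a cover.* Suppose $\lambda_C\le t$. Then $tI-C$ is positive semidefinite, while (2) gives $\vec e^{\,T}(tI-C)\vec e\le0$. So equality holds in (2), and $C\vec e=t\vec e$.

Equality in (2) forces equality in (1) at every $m_i$. Each treated triple therefore receives at least $q$ antidotes, and at most $n$ triples are treated. Moreover,

$$M\vec\phi=(3n+3)\,C\vec e-J\vec\phi=3t\,\vec e.$$

Since $3t<3f(0)$, every element lies in a treated triple. □

**Remark (Theorem 2 of [13]).** Given weights $c_i=u_iv_i\ge0$ and a convex non-increasing $f$, the task is to minimize $\sum_i c_if(m_i)$ over non-negative integers with $\sum_i m_i=r$. *GreedyDrop* gives each successive antidote to a node where it lowers the objective most. The classical proof of its optimality [7, 9, 11] is as follows.

Form the table $g_{i,x}=c_i\,(f(x)-f(x+1))$. An allocation lowers the objective by $\sum_i\sum_{x<m_i}g_{i,x}$, a sum over $r$ distinct cells. By convexity every row is non-increasing, so each greedy step takes a largest unused entry of the whole table. *GreedyDrop* thus collects $r$ largest entries, and no allocation does better. □
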